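# Monotone Empirical Bayes Tests That Learn From Their Own Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A monotone empirical Bayes test uses one bit of the present observation, namely the side of the cutoff on which it falls. Its cutoff, however, is computed from the exact values of the past observations. We ask what can be achieved when only the past decisions are recorded.

For a normal mean with linear loss, we prove that the minimax total regret of $n$ monotone tests, over all priors with a finite mean, is $(1/\pi+o(1))\sqrt{n\ln n}\,\ln\ln n$. The constant is attained by an explicit sequence of discrete kernels. Non-monotone tests can divide it by $\sqrt2$, so monotone tests are not asymptotically minimax in this problem. For any continuous exponential family with a continuously differentiable carrier, we obtain total regret $o(\sqrt n(\ln n)^{1+\epsilon})$ at each nondegenerate prior.

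AMS Classification: 62C12, 62C20, 62L05.

Keywords: Empirical Bayes, monotone test, kernel sequence, one-bit feedback, exact minimax constant.

## 1. Introduction

Let $(\theta_m,X_m)$, $m=1,\dots,n$, be independent pairs. Each $\theta_m$ has the unknown prior $G$, with $\int|\theta|\,dG<\infty$, and $X_m$ has conditional density

$$f(x|\theta)=c(\theta)e^{\theta x}h(x),\qquad a<x<b, \tag{1.1}$$

with $h$ positive and continuous. At stage $m$ one must choose between $H_0:\theta_m\le\theta_0$ and $H_1:\theta_m>\theta_0$. A wrong choice costs $|\theta_m-\theta_0|$. The monotone test with cutoff $x$ accepts $H_0$ when $X_m<x$. Write $r(x)$ for its regret, that is, its Bayes risk minus the minimum Bayes risk.

Such a test can be carried out with a go/no-go gauge, which never displays $X_m$. Can the gauge be set from its own record? If the cutoff at stage $m$ is $c_m$, call $Y_m=I_{[X_m<c_m]}$ the *verdict*. A *monotone verdict rule* chooses $c_m$ from $n$, $Y_1,\dots,Y_{m-1}$ and independent randomization. Its total regret is

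$$\mathcal R_n(G)=\sum_{m=1}^n E\,r(c_m).$$

The rule never sees an observation, a parameter or a loss. It can learn only by moving the cutoff, and it pays for these moves. Our main result is that, for the family $N(\theta,1)$,

$$\inf\ \sup_G\ \mathcal R_n(G)=\Big(\frac1\pi+o(1)\Big)\sqrt{n\ln n}\,\ln\ln n , \tag{1.2}$$

where the infimum is over monotone verdict rules. No restriction is placed on the support of $G$, on the location of the Bayes cutoff, or on the curvature of $r$.

The empirical Bayes approach is due to Robbins (1956). Rates for the present testing problem go back to Johns and Van Ryzin (1972), and monotone rules to Van Houwelingen (1976). Liang (2000) and Pensky (2003) obtained regret $O((\ln n)^{3/2}/n)$ for a single decision about a normal mean. Gupta and Li (2001), whose paper prompted our question, let the kernel index grow with $n$. They reached $(\ln n)^{3+\epsilon}/n$ for the family (1.1) and raised the problem of finding better kernel sequences. For squared error estimation, see Polyanskiy and Wu (2021). In all this work the past observations are available. We know of no earlier treatment of verdict rules.

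The closest results with one-bit feedback concern prices and taxes. In Kleinberg and Leighton (2003) the payoff is observed, and under a curvature condition the regret is $\sqrt n$ up to logarithms. In Cesa-Bianchi, Colomboni and Kasy (2025) the payoff involves an integral of the response probability. The regret there is $n^{2/3}$, or $\sqrt n$ under concavity, again up to logarithms. Our risk involves the *derivative* of the response probability, so those results do not apply. Lau and Scarlett (2026) study sequential one-bit estimation of a mean, where the criterion is the number of queries.

Section 2 fixes notation, and Section 3 introduces two kernel sequences. Section 4 constructs the rules and states the upper bounds. Section 5 gives the lower bound. The proofs are in Section 6, except for two lemmas proved in the Appendix.

## 2. Preliminary

Let $\alpha(x)=\int c(\theta)e^{\theta x}dG(\theta)$, and let $F$ be the marginal distribution function, so that $F'=h\alpha$. A verdict at cutoff $x$ is Bernoulli with mean $F(x)$. Differentiation of the Bayes risk gives

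$$g(x):=r'(x)=\int(\theta-\theta_0)f(x|\theta)\,dG(\theta)=h(x)[\alpha'(x)-\theta_0\alpha(x)]. \tag{2.1}$$

We ignore the point mass at $\theta_0$, for which every test has zero regret. Let $s(x)$ be a primitive of $e^{\theta_0x}h(x)$. Then

$$\frac{dr}{ds}=\int(\theta-\theta_0)c(\theta)e^{(\theta-\theta_0)x}dG(\theta)$$

is strictly increasing in $x$. Thus *$r$ is a strictly convex function of $s$*. There is a critical point $c_G\in[a,b]$ with $g<0$ to its left and $g>0$ to its right, and $r(x)=\int_{c_G}^xg$. We call $G$ nondegenerate if $a<c_G<b$.

For the normal family we take $\theta_0=0$ and $s=\Phi$. Let $\varphi=\Phi'$ and $q(x)=\int\theta^2\varphi(x-\theta)dG(\theta)$. Then

$$g(x)=F''(x)+xF'(x),\qquad (g/\varphi)'=q/\varphi. \tag{2.2}$$

Throughout, $n$ is large and

$$k=\lceil\ln n+2\ln\ln n\rceil,\qquad L=\sqrt k,\qquad \tau=4L^2\varphi(L)\asymp n^{-1/2}.$$

The letter $C$ denotes an absolute constant that may change from line to line. For the normal family, all $O$ and $o$ terms are uniform in $G$.

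## 3. Kernel Sequences for Verdicts

The first sequence is used to compare cutoffs. A *comparison* of $x<y$ consists of a random cutoff $U$ and a statistic $Z$ computed from the randomization and the verdict at $U$. Put $\bar r=\max\{r(x),r(y)\}$, and let $\operatorname{osc}$ denote maximum minus minimum. We shall need

$$EZ^2\le\sigma^2,\qquad |EZ-r(y)+r(x)|\le\epsilon+\tfrac1{12}\operatorname{osc}_{[x,y]}r,\qquad E\,r(U)\le\Gamma(\bar r+\epsilon). \tag{3.1}$$

Comparisons are built from functions $\mu$ and $W\ge1$ with $\int W|\mu|\le\sigma$. Draw $U$ from the subprobability density $|\mu|/(\sigma W)$, observe the verdict $Y$, and set $Z=\sigma W(U)\operatorname{sgn}(\mu(U))Y$. With the remaining probability set $U=x$ and $Z=0$. Then

$$EZ=\int F\mu,\qquad EZ^2\le\sigma^2,\qquad E\,r(U)\le r(x)+\sup(r/W^2). \tag{3.2}$$

Fix a real even Schwartz function $K_0$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. For an index $v\ge1$ put

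$$K(t)=vL\,K_0(vLt)\,e^{-(L^2-1)t^2/2}.$$

Gaussian windows of this kind are familiar in sampling theory; see Qian (2003). For $-L\le x<y\le L$, let $\ell=\min\{y-x,1/L\}$ and

$$S(u)=\int_x^yK(u-z)dz,\qquad \mu=S''-(uS)',\qquad W(u)=(1+t/\ell)e^{Lt/2}, \tag{3.3}$$

where $t$ is the distance from $u$ to $[x,y]$.

**Lemma 3.1.** *There is an absolute $C_0\ge2$ such that $\int W|\mu|\le\sigma:=C_0vL$. In the normal family the resulting comparison satisfies $E\,r(U)\le C(\bar r+\tau)$ and*

$$|EZ-r(y)+r(x)|\le C\tau+Ce^{-v^2/2}\int_x^y(|g|+q).$$

The second sequence is discrete, and it determines the constant in (1.2). Given $\beta_1,\dots,\beta_N>0$, define real polynomials $A$ (even) and $B$ (odd) by

$$H(t)=\prod_{l=1}^N(1+i\beta_lt)^2=A(t)+iB(t),\qquad \Lambda=B'(0)=2\sum_l\beta_l. \tag{3.4}$$

**Lemma 3.2.** *The polynomial $A$ has $2N$ simple real zeros $t_j$, and $\pi/(2\Lambda)\le|t_j|\le(4/\pi)\sum_l\beta_l^{-1}$. The weights $\kappa_j=-1/(t_j^2A'(t_j))$ satisfy $\sum_j|\kappa_j|\,|H(t_j)|=\Lambda$.*

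This is a form of the classical interpolation argument behind Bernstein's inequality with a majorant; compare Levin (1980, Chapter IX). For the upper bound we take $N=2k+1$ and the values

$$\frac{L}{2\pi l}\ \ (l=1,\dots,k),\qquad \frac1L\ \ (k\text{ times}),\qquad L\sqrt{\ln k}\ \ (\text{once}). \tag{3.5}$$

Then $\Lambda\sim\pi^{-1}\sqrt{\ln n}\,\ln\ln n$. Put $V(t)=\exp\{\frac12\min(L|t|,k)\}$.

**Lemma 3.3.** *For the choice (3.5),*

$$\sum_j|\kappa_j|V(t_j)\le(1+o(1))\Lambda,\qquad \sum_j|\kappa_j|L|t_j|V(t_j)=o(\Lambda).$$

*In the normal family, for $|x|\le L$,*

$$\Big|g(x)-\sum_j\kappa_j\Big(\frac2{t_j}+x\Big)[F(x+t_j)-F(x)]\Big|\le n^{-1/2}. \tag{3.6}$$

## 4. Construction of the Rules

To estimate $r(y)-r(x)$ with tolerance $\epsilon'$ and error probability $\delta'$, take the median of $\lceil8\ln(1/\delta')\rceil$ averages, each of $\lceil4\sigma^2/\epsilon'^2\rceil$ fresh copies of $Z$. By the inequalities of Chebyshev and Hoeffding, the result is within $\epsilon'$ of $EZ$ with probability at least $1-\delta'$. If $y<x$, we exchange the points and change the sign.

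**The search.** Its inputs are a compact interval $I_0$ and numbers $\sigma$, $\epsilon\le\sigma$ and $\delta$. Put $\epsilon_j=2^j\epsilon$, and let $J$ be the least $j\ge0$ with $\epsilon_j\ge\sigma$. Starting from $I=I_0$, repeat the following round.

- Let $x_1<x_2<x_3$ divide $I$ into four parts of equal $s$-length.
- At levels $j=J,J-1,\dots,0$ in turn, estimate $\Delta_i=r(x_i)-r(x_2)$ for $i=1,3$, with tolerance $\epsilon_j$ and error probability $\delta4^{-j}/2$.
- As soon as the larger estimate exceeds $8\epsilon_j$, delete the outer quarter of $I$ on its side and begin a new round.
- If this happens at no level, stop and output $x_2$.

The three-point scheme follows Agarwal et al. (2013). Letting the error probability depend on the level, in order to avoid a logarithm, is in the spirit of Audibert and Bubeck (2009). Carpentier et al. (2026) remove the logarithms from the final error in one-dimensional convex optimization. We need the following cumulative bound.

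**Lemma 4.1.** *There is an absolute $\delta_0>0$ with the following property. Suppose that $\delta\le\delta_0$, that (3.1) holds for all $x<y$ in $I_0$, and that $r\le\sigma$ on $I_0$. Let $r_0=\min_{I_0}r$.*

(i) *The expected regret incurred by the search during its first $n$ stages is at most*
$$C\Gamma\{nr_0+n\delta\epsilon+\sigma^2\epsilon^{-1}\ln(1/\delta)\}.$$

(ii) *If allowed to continue, the search stops almost surely, and its output satisfies $E\,r(x_2)\le r_0+C\epsilon$.*

(iii) *With probability at least $1-C\delta$, the last interval contains the minimizer of $r$ over $I_0$, the last round has $\max_ir(x_i)\le r_0+42\epsilon$, and every earlier round has $\max_ir(x_i)>4\epsilon$.*

**The rule for the normal family.** Put $Q=L^6$ and $\epsilon^*=Q/\sqrt n$. The rule is cut off after stage $n$.

*Step 1.* Run the search on $[-L,L]$ with index $v=2L$, $\sigma=C_0vL$, $\epsilon=\epsilon^*$ and $\delta=1/n$. Let $I,x_1,x_2,x_3$ belong to its last round, and put $d=x_3-x_1$.

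*Step 2 (if $d>Q^{-3}$).* Run a fresh search on $[-L,L]$ with $v=\sqrt{18\ln Q}$, $\sigma=C_0vL$, $\epsilon=\sigma/\sqrt n$ and $\delta=\delta_0$. Use its output at all remaining stages.

*Step 3 (if $d\le Q^{-3}$).* Choose $y\in[-L,L]$ with $|y-x_2|=Qd$. Using the index $v=2L$, estimate $r(y)-r(x_2)$ with tolerance $Q\epsilon^*$ and error probability $1/n$. Let $\hat\rho$ be this estimate times $2/(Qd)^2$. If $\hat\rho\le0$, use $x_2$ from then on.

Otherwise use the cutoff $x_2$ for $\lceil n/Q\rceil$ stages, and each cutoff $x_2+t_j$ for

$$n_j=\Big\lceil\frac{\sqrt n}{\hat\rho}\cdot\frac{|\kappa_j|(1+L|t_j|)}{t_j^2V(t_j)}\Big\rceil \tag{4.1}$$

stages. Form $\hat g$ by substituting the observed frequencies into the sum in (3.6), with $x=x_2$. At all remaining stages use the point of $I$ nearest to $x_2-\hat g/\hat\rho$.

**Theorem 4.1.** *For the normal family, this monotone verdict rule satisfies*

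$$\sup_G\mathcal R_n(G)\le(1/\pi+o(1))\sqrt{n\ln n}\,\ln\ln n.$$

The search also applies to the general family.

**Theorem 4.2.** *Suppose that $h$ in (1.1) is continuously differentiable, and let $\lambda_n\to\infty$. There are monotone verdict rules, not depending on $G$, with $\mathcal R_n(G)=O(\lambda_n\sqrt n\ln n)$ for every nondegenerate $G$.*

Now allow an arbitrary test at each stage, still recording only its decision.

**Theorem 4.3.** *For the normal family there is such a rule whose total regret is at most $(1/(\pi\sqrt2)+o(1))\sqrt{n\ln n}\,\ln\ln n$, uniformly in $G$.*

**Remark 4.1.** The iterated logarithm has the following origin. Moving the cutoff a distance $t$ from $c_G$ can cost nearly $\frac12r''(c_G)t^2e^{L|t|}$. The kernel weights must therefore decay like $e^{-L|t|/2}$. The first $k$ values in (3.5) achieve this through Euler's product for $\sinh$, and they contribute the harmonic sum $(L/\pi)\sum_{l\le k}1/l$ to $\Lambda$.

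**Remark 4.2.** These results are asymptotic, and the $o(1)$ terms decrease very slowly. We do not claim that the rate in Theorem 4.2 is sharp.

## 5. Lower Bound

The least favorable priors are built from the same kind of polynomial as the kernel. Fix $0<\gamma<1/50$ and put

$$M=\sqrt{(1-16\gamma)\ln n},\qquad \rho=M^2\varphi(M)=n^{-1/2+8\gamma+o(1)},\qquad \eta=n^{-1/2+5\gamma}.$$

In (3.4) take $N=\lfloor\ln n/(\ln\ln n)^2\rfloor$ and $\beta_l=M/(2\pi l)$. Now $\Lambda\sim(M/\pi)\ln\ln n$. Let

$$D(t)=tB(t)e^{-t^2/4}.$$

**Lemma 5.1.** *We have $|D(t)|\le n^{o(1)}e^{-t^2/8}$. There is an odd function $p$ with $\int(1+|\theta|)|p(\theta)|d\theta\le n^{o(1)}$ and $\int\Phi(t-\theta)p(\theta)d\theta=D(t)$.*

For $|\xi|\le\eta$, let $G_\xi$ have an absolutely continuous part with density $2\eta|p|+\xi p$, and divide its remaining mass equally between $-M$ and $M$. A subscript $\xi$ refers to this prior, and $c_\xi$ is its critical point. Since $F_\xi=F_0+\xi D$, a verdict at cutoff $t$ has Fisher information

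$$i_\xi(t)=\frac{D(t)^2}{F_\xi(t)(1-F_\xi(t))}.$$

Let $u_0=n^{-5\gamma/2}$, and let $\bar t$ be the point of $[-u_0,u_0]$ nearest to $t$.

**Lemma 5.2.** *Uniformly in $|\xi|\le\eta$ and real $t$:*

(i) *$|c_\xi|<u_0$, $\ dc_\xi/d\xi=-(2+o(1))\Lambda/\rho$, and $r_\xi(\bar t)=(\frac12+o(1))\rho(\bar t-c_\xi)^2$.*

(ii) *$i_\xi(t)\le(8+o(1))\rho^{-1}[r_\xi(t)-r_\xi(\bar t)]+n^{-10\gamma+o(1)}$.*

Thus nearly optimal cutoffs give almost no information. Uninformative optimal actions underlie the pricing lower bound of Broder and Rusmevichientong (2012). Keskin and Zeevi (2014) combine that idea with the van Trees inequality, as we shall do.

**Theorem 5.1.** *For the normal family, uniformly over monotone verdict rules,*

$$\sup_G\mathcal R_n(G)\ge(1/\pi-o(1))\sqrt{n\ln n}\,\ln\ln n.$$

Theorems 4.1 and 5.1 give (1.2).

**Remark 5.1.** When the past observations are recorded, nothing is lost by restricting attention to monotone tests; see Van Houwelingen (1976). Theorems 4.3 and 5.1 show that this fails for verdict rules, already in the leading term.

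**Remark 5.2.** Even with all observations recorded, the two point masses at $\pm n^{-1/2}$ force a minimax total regret of at least $\Phi(-1)\sqrt n$. Discarding the observations therefore increases the minimax regret by a factor of at most $O(\sqrt{\ln n}\,\ln\ln n)$.

## 6. Proofs

### 6.1. Some Lemmas

The next two lemmas concern the normal family and are proved in the Appendix.

**Lemma 6.1.** *Let $|x|\le L$. For all real $t$, $q(x+t)\le(q(x)+\tau)e^{L|t|}$. There is a positive measure $\nu_x$ on $[-L,L]$, of mass between $q(x)-\tau$ and $q(x)$, such that for all real $t$*

$$\Big|g(x+t)-g(x)e^{-xt-t^2/2}-t\int e^{\zeta t-t^2/2}d\nu_x(\zeta)\Big|\le\tau|t|e^{L|t|}. \tag{6.1}$$

In particular, for $|x|\le L$,

$$|g(x+t)|\le\{|g(x)|+(q(x)+\tau)|t|\}e^{L|t|}, \tag{6.2}$$

and, when $|t|\le1/L$,

$$g(x+t)=g(x)(1+O(L|t|))+t\{q(x)(1+O(L|t|))+O(\tau)\}. \tag{6.3}$$

**Lemma 6.2.** (i) *For all $x$, $r(x)\le1+|x|$. If $x$ lies between $0$ and $c_G$, then $r(x)\le\varphi(x)$. Hence $\min_{[-L,L]}r\le\tau$.*

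(ii) *In the notation of (3.3), $r(u)\le C(\bar r+\tau)W(u)^2$ for all real $u$.*

We also use a consequence of Parseval's formula. For a Schwartz function $f$ and $\omega>0$,

$$\Big|\int\omega K_0(\omega t)f(t)dt-f(0)\Big|\le\frac1{2\pi}\int_{|\xi|>\omega}|\hat f(\xi)|d\xi. \tag{6.4}$$

### 6.2. Proof of Lemma 3.1

Let $\omega=vL$ and $d=y-x$. The $l$th derivative of the Gaussian factor in $K$ is at most $CL^le^{-L|t|}$ in absolute value, for $l\le2$. Hence

$$\int|t|^j|K^{(i)}(t)|e^{L|t|}dt\le C\omega^{i-j},\qquad i=0,1,2,\quad j=0,1. \tag{6.5}$$

For $z\in[x,y]$ we have $W(z+t)\le(1+|t|/\ell)e^{L|t|/2}$ and $|z+t|\le Le^{L|t|/2}$.

If $d\le1/\omega$, then $\ell=d$, and differentiation under the integral gives

$$\int W|\mu|\le d\int(1+|t|/d)e^{L|t|}(|K''|+L|K'|+|K|)dt\le C(d\omega^2+\omega)\le C\omega.$$

If $d>1/\omega$, then $1/\ell\le\omega$. Using $S'(u)=K(u-x)-K(u-y)$, we find that $S''$, $uS'$ and $S$ contribute at most $C\omega$, $CL$ and $Cd$ respectively. So $\int W|\mu|\le C\omega$ in both cases. The bound on $E\,r(U)$ follows from (3.2) and Lemma 6.2(ii).

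By (2.2) and integration by parts,

$$EZ=\int gS=\int_x^y\int K(t)g(z+t)\,dt\,dz.$$

Insert (6.1) and substitute $u=Lt$. The main terms are integrals of $vK_0(vu)$ against $e^{\zeta u-u^2/2}$ and $ue^{\zeta u-u^2/2}$, now with $|\zeta|\le1$. These functions have Fourier transforms bounded by $C(1+|\xi|)e^{-\xi^2/2}$. Thus (6.4) and (6.5) give

$$\Big|\int K(t)g(z+t)dt-g(z)\Big|\le Ce^{-v^2/2}(|g(z)|+q(z))+C\tau/L.$$

Integrate over $z$ and use $d\le2L$. ∎

### 6.3. Proof of Lemma 3.2

For real $t$, $H=|H|e^{i\psi}$, where $\psi(t)=2\sum_l\arctan(\beta_lt)$ increases from $-N\pi$ to $N\pi$. Hence $A=|H|\cos\psi$, which has degree $2N$, has $2N$ simple real zeros. The bounds on $|t_j|$ follow from $\psi(t)\le\Lambda t$ and $N\pi-\psi(t)\le(2/t)\sum_l\beta_l^{-1}$ for $t>0$.

At a zero, $A'(t_j)=-\psi'(t_j)B(t_j)$ and $|B(t_j)|=|H(t_j)|$. Therefore $\kappa_jB(t_j)=|\kappa_j||H(t_j)|$. The residues of $B(t)/(t^2A(t))$ sum to zero, which says that $\Lambda=\sum_j\kappa_jB(t_j)$. ∎

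### 6.4. Proof of Lemma 3.3

Let $y=L|t|$. For $y\le k$, Euler's product gives

$$\Big(1+\frac{y^2}{k^2}\Big)^k\prod_{l\le k}\Big(1+\frac{y^2}{4\pi^2l^2}\Big)\ge e^{y^2/(2k)}\,\frac{\sinh(y/2)}{y/2}\,e^{-y^2/(4\pi^2k)}\ge\frac{e^{y/2}}{1+y}.$$

The left side increases with $y$. So for every real $t$,

$$V(t)\le\frac{1+y}{1+y^2\ln k}|H(t)|.$$

Uniformly in $y\ge0$, this fraction is at most $1+o(1)$, and $y$ times it is $o(1)$. Lemma 3.2 now gives the first two assertions.

The function $T(t)=(2/t+x)[F(x+t)-F(x)]$ is entire, and $T'(0)=g(x)$ by (2.2). Since $|\Phi(z)|\le1+Le^{k/2}$ for $|\operatorname{Im}z|\le L$, we have $|T(t)|\le CL^2e^{k/2}$ in that strip when $|t|\ge L$.

Let $t=u-iL$. Every $\beta>0$ satisfies $|1+i\beta t|\ge\max\{1,|1-i\beta t|\}$. For $\beta=1/L$ the two squared moduli are $4+u^2/k$ and $u^2/k$. Hence

$$2|A(t)|\ge|H(t)|-|H(-t)|\ge(4+u^2/k)^k\cdot\frac4{4+u^2/k}\ge4^k.$$

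Since $A$ is even, the same holds on $\operatorname{Im}t=L$. Integrating $T(t)/(t^2A(t))$ around the strip gives

$$\Big|T'(0)-\sum_j\kappa_jT(t_j)\Big|\le CLe^{k/2}4^{-k}\le n^{-1/2}.\qquad∎$$

### 6.5. Proof of Lemma 4.1

In a given round, put $\Delta=\max(\Delta_1,\Delta_3)$ and $r_I=\min_Ir$. Convexity in $s$ gives

$$\Delta\ge0,\qquad r(x_2)\le r_I+2\Delta,\qquad \max_ir(x_i)\le r_I+3\Delta. \tag{6.6}$$

Call level $l$ *accurate* if both estimates are within $\epsilon_l$ of the means of the comparisons used. Given the past, this fails with probability at most $\delta4^{-l}$. At an accurate level, (3.1) and (6.6) show that each estimate is within $2\epsilon_l+\Delta/4$ of its $\Delta_i$.

If no deletion occurs at such a level, it follows that $\Delta<14\epsilon_l$. If side $i$ is deleted, then $\Delta_i>6\epsilon_l-\Delta/4$ and $\Delta_i\ge\Delta/2-4\epsilon_l$. These imply

$$\Delta>4\epsilon_l,\qquad \Delta_i>\Delta/5. \tag{6.7}$$

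The *class* of a round is the largest $j\ge0$ with $14\epsilon_j\le\Delta$, or $0$ if there is none. Thus $j\le J$ and $\Delta<28\epsilon_j$. Call a round of class $j$ *sound* if all the levels $l\ge j$ that it visits are accurate. Given the past, it is unsound with probability at most $2\delta4^{-j}$. A sound round either stops the search with $\Delta<14\epsilon$, or makes a deletion satisfying (6.7) for some $l\ge j$. Such a deletion keeps the minimizer of $r$ over $I$.

*Counting rounds.* Consider a run of consecutive sound rounds, with common minimizer $x^*$. A left deletion multiplies the $s$-distance from the left endpoint to $x^*$ by at most $3/4$. By convexity, it multiplies the excess of $r$ at that endpoint over $r(x^*)$ by at most $3/4$.

After a left deletion of class $j$, this excess lies in $(\Delta/5,3\Delta]\subset(4\epsilon_j/5,84\epsilon_j)$. The same holds on the right. So the run contains at most $C$ rounds of each class.

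Among the first $T$ rounds, let $N_j$ have class $j$ and let $N^*$ be unsound. We have shown that $N_j\le C(1+N^*)$. Therefore

$$EN^*\le\sum_j2\delta4^{-j}EN_j\le C\delta(1+EN^*).$$

For small $\delta_0$ this gives $EN^*\le C\delta$ and $EN_j\le C$. Let $T\to\infty$. The search then stops almost surely, and (iii) holds on the event $N^*=0$.

*The output.* Let $\Sigma$ be the sum of $\Delta$ over the unsound rounds. Then

$$E\Sigma\le\sum_j28\epsilon_j\cdot2\delta4^{-j}EN_j\le C\delta\epsilon.$$

Every deletion keeps $x_2$, so $r_I\le r_0+2\Sigma$ at all times. In the last round $\Delta\le14\epsilon+\Sigma$. With (6.6), this proves (ii).

*The regret.* Level $j$ uses $m_j\asymp\sigma^2\epsilon_j^{-2}\ln(2\cdot4^j/\delta)$ stages. A round of class $j$ reaches level $j-l$ only after $l$ inaccurate levels, hence with probability at most $\delta^l$. If $\delta_0\le1/8$, its conditional expected length is at most $Cm_j$.

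Each of its stages has conditional expected regret at most $\Gamma(r_I+C\epsilon_j)$. Over at most $n$ stages, the terms $\Gamma r_I$ contribute at most $\Gamma n(r_0+2E\Sigma)$. The other terms contribute at most

$$C\Gamma\sum_j\epsilon_jm_jEN_j\le C\Gamma\sigma^2\epsilon^{-1}\ln(1/\delta).$$

This proves (i). ∎

### 6.6. Proof of Theorem 4.1

On $[-L,L]$ we have $|g|+q\le CL^2$. For $v=2L$ the bias in Lemma 3.1 is therefore $O(\tau)$, and (3.1) holds with an absolute $\Gamma$. By Lemmas 4.1 and 6.2, Step 1 costs

$$O(n\tau+\epsilon^*+L^4\ln n/\epsilon^*)=O(\sqrt n).$$

By Lemmas 3.1, 3.2 and 6.2(i), the conditional expected regret of every later stage is bounded by a fixed power of $L$. An event of probability $O(1/n)$ thus adds $o(\sqrt n)$ to the regret of the stages that follow it. We may therefore assume that Lemma 4.1(iii) holds for Step 1. Once $\hat\rho$ has been computed, we may also assume that its estimate met the tolerance. In particular, $r(x_i)\le43\epsilon^*$ for $i=1,2,3$.

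*Case $d>Q^{-3}$.* We claim that

$$q\le Q^8(|g|+\tau)\quad\text{on }[-L,L]. \tag{6.8}$$

Suppose that this fails at $z$. By (6.3), $g(z+t)/t\ge q(z)/2$ for $Q^{-7}\le|t|\le Q^{-3}$. Since $g$ changes sign only once, $r(u)\ge Q^2\tau/20$ whenever $|u-z|\ge Q^{-3}/2$. One of $x_1,x_3$ is such a point, which contradicts $r(x_i)\le43\epsilon^*$.

In Step 2, $e^{-v^2/2}=Q^{-9}$. Also $\int_x^y|g|\le2\operatorname{osc}_{[x,y]}r$. By (6.8), the bias is at most $C\tau+CQ^{-1}\operatorname{osc}_{[x,y]}r$, so (3.1) holds. Lemma 4.1(i) and (ii) bound the regret of Step 2 by

$$O(\sigma\sqrt n)=O(\sqrt{n\ln n\,\ln\ln n})=o(\Lambda\sqrt n).$$

*Case $d\le Q^{-3}$.* The last round is not the first. Let $I'\supset I$ be the interval of the preceding round. Its $s$-length is $\frac83(\Phi(x_3)-\Phi(x_1))$. Since $\varphi$ varies by a bounded factor within $1/L$ of $x_2$, the length of $I'$ is $O(d)$.

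The interval $I'$ contains the minimizer over $[-L,L]$ and a point where $r>4\epsilon^*$. If $|c_G|>L$, Lemma 6.2(i) would give $r\le\varphi(L-O(d))\le\tau$ on $I'$, a contradiction. Hence $c_G\in I$.

Put $\rho=q(c_G)$. By (6.2),

$$r(c_G+t)\le\tfrac12(\rho+\tau)t^2e^{L|t|}. \tag{6.9}$$

It follows that $\rho\ge\epsilon^*/(Cd^2)\ge Q^7/(C\sqrt n)$. For $|t|\le2Qd$, (6.3) now gives

$$g(c_G+t)=\rho t(1+O(1/Q)),\qquad r(c_G+t)=\tfrac12\rho t^2(1+O(1/Q)). \tag{6.10}$$

One of $x_1,x_3$ is at distance at least $d/2$ from $c_G$, so $\rho d^2\asymp\epsilon^*$. Consequently $\hat\rho=\rho(1+O(1/Q))$.

Computing $\hat\rho$ takes $O(L^4\ln n/(Q\epsilon^*)^2)$ stages, each with expected regret $O(Q^2\epsilon^*)$. This costs $O(\sqrt n)$. So do the $\lceil n/Q\rceil$ stages at $x_2$.

Next,

$$r(x_2+t_j)\le(\tfrac12+o(1))\rho t_j^2V(t_j)^2. \tag{6.11}$$

For $|t_j|\le L$ this follows from (6.9), because $|t_j|\ge\pi/(2\Lambda)$ and $d\Lambda\to0$. For $|t_j|>L$ it follows from $r(x_2+t_j)\le3|t_j|$ and $V(t_j)^2\ge n$. Rounding up in (4.1) costs only a power of $L$. By Lemma 3.3,

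$$\sum_jn_j\,r(x_2+t_j)\le(\tfrac12+o(1))\Lambda\sqrt n. \tag{6.12}$$

Condition on everything up to the computation of $\hat\rho$. A verdict has variance at most $1/4$, and $|2/t_j+x_2|\le2(1+L|t_j|)/|t_j|$. The coefficient in $\hat g$ of the frequency at $x_2$ is $O(\Lambda^2)$. Therefore

$$\operatorname{Var}\hat g\le\sum_j\frac{\kappa_j^2(1+L|t_j|)^2}{t_j^2n_j}+\frac{C\Lambda^4Q}{n}\le(1+o(1))\frac{\rho\Lambda}{\sqrt n}.$$

By (3.6) and (6.10), the mean of $x_2-\hat g/\hat\rho-c_G$ is $O(d/Q+n^{-1/2}/\rho)$. Projection on $I$ does not increase the distance to $c_G$. By (6.10), the remaining stages cost at most

$$(1+o(1))\frac{n}{2\rho}\operatorname{Var}\hat g+O(n\epsilon^*/Q^2+1/\rho)\le(\tfrac12+o(1))\Lambda\sqrt n. \tag{6.13}$$

Adding (6.12) and (6.13) completes the proof. ∎

### 6.7. Proof of Theorem 4.2

Fix a compact interval $I\subset(a,b)$. Choose $d_0\in(0,1]$ so that all points within $4d_0$ of $I$ lie in $(a,b)$. Constants $C_I$ may depend on $I$, $h$ and $\theta_0$, but not on $G$ or $n$.

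For $z\in I$, restrict the integral $1/c(\theta)=\int e^{\theta x}h(x)dx$ to $3d_0\le|x-z|\le4d_0$. This gives

$$c(\theta)e^{\theta z}\le C_Ie^{-3d_0|\theta|}. \tag{6.14}$$

Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $[-d_0/2,d_0/2]$ and to $0$ outside $[-d_0,d_0]$. Put

$$\omega=16d_0^{-2}\ln n,\qquad K(t)=\omega K_0(\omega t)e^{-\omega t^2/2}\chi(t).$$

Then $\int|t|^j|K^{(i)}|\le C_I\omega^{i-j}$ for $i\le2$ and $j\le1$. We claim that, for all real $\theta$,

$$\Big|\int K(t)e^{\theta t}dt-1\Big|\le Ce^{2d_0|\theta|}/n. \tag{6.15}$$

If $|\theta|\le d_0\omega/16$, then (6.4) bounds the error without $\chi$ by $e^{\theta^2/(2\omega)-\omega/2}\le1/n$. Inserting $\chi$ changes the integral by at most $Ce^{-3\omega d_0^2/32}\le C/n$. For larger $|\theta|$, use the bound $Ce^{d_0|\theta|}$ and the inequality $e^{d_0|\theta|}\ge n$.

For $x<y$ in $I$, let $d=y-x$ and

$$S(u)=\int_x^yh(z)K(u-z)dz,\qquad \mu=\Big(\frac{S'+\theta_0S}{h}\Big)',\qquad W(u)=1+\frac{\operatorname{dist}(u,[x,y])}{\min(d,1)}.$$

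Integration by parts gives $\int F\mu=\int(\alpha'-\theta_0\alpha)S$. By (2.1), (6.14) and (6.15), this is within $C_I/n$ of $r(y)-r(x)$.

We have $|\mu|\le C_I(|S|+|S'|+|S''|)$. As in Section 6.2, this yields $\int W|\mu|\le C_I\ln n$. For $d\le1/\omega$, differentiate under the integral. For $d>1/\omega$, use

$$S'(u)=h(x)K(u-x)-h(y)K(u-y)+\int_x^yh'(z)K(u-z)dz.$$

For nondegenerate $G$, the function $r$ is bounded, is monotone on each side of $c_G$, and has $r''(c_G)>0$. Hence $r(u)\asymp\min\{(u-c_G)^2,1\}$, with constants depending on $G$. This implies $r\le C_G\bar rW^2$, where $C_G$ does not depend on $I$, $x$ or $y$.

Let $I=I_n$ increase to $(a,b)$ so slowly that the constants $C_{I_n}$ are eventually at most $\lambda_n$. Run the search with $\sigma=\lambda_n\ln n$, $\epsilon=\sigma/\sqrt n$ and $\delta=\delta_0$, and then keep its output. For large $n$, (3.1) holds with $\Gamma=1+C_G$, and we have $r\le\sigma$ and $r_0=0$. Lemma 4.1 gives total regret $O(\sigma\sqrt n)$. ∎

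### 6.8. Proof of Theorem 4.3

We change only the estimation of $g(x_2)$ in Step 3. For $t_j>0$, consider the test that accepts $H_0$ on $(-\infty,x_2-t_j)\cup[x_2,x_2+t_j)$. Its verdict has mean $F(x_2+t_j)+F(x_2-t_j)-F(x_2)$. By (6.11), its regret is

$$r(x_2+t_j)+r(x_2-t_j)-r(x_2)\le(1+o(1))\rho t_j^2V(t_j)^2.$$

Use this test $\lceil\sqrt{n/2}\,|\kappa_j|/(\hat\rho t_j^2V(t_j))\rceil$ times.

The ratio $\kappa_j/t_j$ is the same at opposite nodes. These verdicts and those at $x_2$ therefore give an unbiased estimate of $\sum_j(2\kappa_j/t_j)[F(x_2+t_j)-F(x_2)]$. Since $\sum_{t_j>0}|\kappa_j|V(t_j)\le(\frac12+o(1))\Lambda$, their regret is at most $(1+o(1))\Lambda\sqrt n/(2\sqrt2)$. The variance of the estimate is at most $(1+o(1))\rho\Lambda/\sqrt{2n}$.

Estimate the other part, $x_2\sum_j\kappa_j[F(x_2+t_j)-F(x_2)]$, with monotone tests, replacing $1+L|t_j|$ by $L|t_j|$ in (4.1). By Lemma 3.3, this has regret $o(\Lambda\sqrt n)$ and variance $o(\rho\Lambda/\sqrt n)$. Both (6.12) and (6.13) are thus divided by $\sqrt2$. ∎

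### 6.9. Proof of Lemma 5.1

The polynomial $tB(t)$ is even and has degree at most $2N$. The absolute values of its coefficients sum to at most $(1+M)^{2N}$. Since $N\ln(MN)=o(\ln n)$, the bound on $D$ follows.

Let $\varphi_2=\varphi*\varphi$, so that $\varphi_2(t)=(4\pi)^{-1/2}e^{-t^2/4}$. Repeated use of $t\varphi_2^{(j)}=-2\varphi_2^{(j+1)}-j\varphi_2^{(j-1)}$ gives

$$D=\sum_{j\le2N,\ j\text{ even}}e_j\varphi_2^{(j)},\qquad \sum_j|e_j|\le C(1+M)^{2N}(2N+2)^{2N}.$$

Take $p=\sum_je_j\varphi^{(j+1)}$. It is odd, and $\Phi*p=D$. The Cauchy–Schwarz inequality and the norms of the Hermite polynomials give $\int(1+|\theta|)|\varphi^{(j)}|\le2\sqrt{j!}$. This proves the bound on $p$. ∎

### 6.10. Proof of Lemma 5.2

The symmetric prior on $\{-M,M\}$ has

$$g_*(t)=M\varphi(M)e^{-t^2/2}\sinh(Mt),\qquad r_*(t)=\int_0^tg_*.$$

By Lemma 5.1, $g_\xi=w_ng_*+e_\xi$, where $w_n=1-2\eta\int|p|\to1$ and

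$$\sup|e_\xi|+\sup|e_\xi'|+\int|e_\xi|\le\eta n^{o(1)}=\rho n^{-3\gamma+o(1)}. \tag{6.16}$$

Thus $g_\xi'=(1+o(1))\rho$ on $[-u_0,u_0]$, and $g_\xi(0)=o(\rho u_0)$. Also

$$\frac{\partial g_\xi(t)}{\partial\xi}=\int\theta\varphi(t-\theta)p(\theta)d\theta=D''(t)+tD'(t).$$

This equals $2\Lambda$ at $t=0$, and its derivative in $t$ is bounded by $n^{o(1)}$. Part (i) follows from the implicit function theorem and integration of $g_\xi$.

For (ii), put $u_1=u_0\ln n$ and $u_2=M-\sqrt M$. We have $r_*(t)\ge\rho\min(t^2,1)/C$ and $r_*(u_0)\le\rho u_0^2$. By (6.16), $|\int_{\bar t}^te_\xi|\le\rho n^{-3\gamma+o(1)}\min(|t|,1)$. Therefore

$$r_\xi(t)-r_\xi(\bar t)=(1+o(1))r_*(t),\qquad |t|\ge u_1. \tag{6.17}$$

Euler's product gives $|B(t)|\le|H(t)|\le\sinh(Mt/2)/(Mt/2)$. Hence, for all $t$,

$$r_*(t)\ge\varphi(M)e^{-t^2/2}(\cosh Mt-1)\ge\tfrac12\rho D(t)^2. \tag{6.18}$$

On $|t|\le u_2$ we have $F_\xi=\frac12+o(1)$. For $u_1\le|t|\le u_2$, part (ii) thus follows from (6.17) and (6.18). For $|t|\le u_1$, the inequality $|B(t)|\le\Lambda|t||H(t)|$ gives $i_\xi(t)\le C\Lambda^2u_1^4=n^{-10\gamma+o(1)}$.

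Finally, let $|t|>u_2$. Since $G_\xi$ dominates $\eta|p(\theta)|d\theta$, we have $\eta|D|\le\min(F_\xi,1-F_\xi)$. By Lemma 5.1,

$$i_\xi(t)\le2|D(t)|/\eta\le n^{3/8-3\gamma+o(1)}.$$

On the other hand, (6.18) gives $r_*(t)\ge r_*(u_2)\ge\varphi(\sqrt M)/4$. So $r_*(t)/\rho\ge n^{1/2-8\gamma-o(1)}$, which is of larger order because $\gamma<1/50$. With (6.17), this proves (ii). ∎

### 6.11. Proof of Theorem 5.1

Give $\xi$ the density $\eta^{-1}\cos^2(\pi\xi/(2\eta))$ on $[-\eta,\eta]$. Its Fisher information is $\pi^2/\eta^2$. Let $E$ include averaging over $\xi$. The average total regret of a rule is $R_1+R_2$, where

$$R_1=\sum_mE[r_\xi(c_m)-r_\xi(\bar c_m)]\ge0,\qquad R_2=\sum_mE\,r_\xi(\bar c_m).$$

Given the randomization, the verdicts take finitely many values, and their likelihood is positive and smooth in $\xi$. The successive scores are martingale differences. The average Fisher information of the whole record is therefore $\sum_mE\,i_\xi(c_m)$.

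The van Trees inequality (Gill and Levit, 1995) states that any estimator $\hat c$ based on the record satisfies

$$E(\hat c-c_\xi)^2\ge\frac{(E\,dc_\xi/d\xi)^2}{\sum_mE\,i_\xi(c_m)+\pi^2/\eta^2}.$$

By Lemma 5.2(ii), the denominator is at most

$$(8+o(1))R_1/\rho+n^{1-10\gamma+o(1)}\le(8+o(1))(R_1+\sqrt n)/\rho.$$

Apply the inequality to each $\bar c_m$ and use Lemma 5.2(i). This gives

$$R_2\ge(1-o(1))\frac{n\Lambda^2}{4(R_1+\sqrt n)}.$$

Hence $R_1+\sqrt n+R_2\ge(1-o(1))\Lambda\sqrt n$. Here $\Lambda\sim\pi^{-1}\sqrt{(1-16\gamma)\ln n}\,\ln\ln n$, and $\gamma$ may be taken arbitrarily small. ∎

## Appendix

**Proof of Lemma 6.1.** We start from the identity

$$\theta\varphi(x+t-\theta)=\theta\varphi(x-\theta)e^{-xt-t^2/2}+t\theta^2\varphi(x-\theta)\int_0^1e^{(u\theta-x)t-t^2/2}du.$$

The number $\zeta=u\theta-x$ lies between $-x$ and $\theta-x$. Restrict the measure $\theta^2\varphi(x-\theta)\,du\,dG(\theta)$ to $|\theta-x|\le L$, and let $\nu_x$ be its image under $(u,\theta)\mapsto\zeta$.

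If $z=|\theta-x|>L$, then $|\theta|\le2z$ and $|\zeta|\le z$. By concavity of $\ln\varphi$,

$$\theta^2\varphi(z)e^{\zeta t-t^2/2}\le4z^2\varphi(z-|t|)\le4z^2\varphi(L)e^{-L(z-L)}e^{L|t|}\le\tau e^{L|t|}.$$

This proves (6.1), and at $t=0$ it gives the mass of $\nu_x$. The same splitting, with $\zeta=\theta-x$, gives the bound on $q(x+t)$. ∎

**Proof of Lemma 6.2.** (i) For $\theta>0$ the risk is $\theta\Phi(x-\theta)\le|x|+\sup_{z>0}z\Phi(-z)\le|x|+1$. The case $\theta<0$ is symmetric.

If $0\le x\le c_G$, then Mills' inequality $\Phi(-z)\le\varphi(z)/z$ gives

$$r(x)=-\int_x^{c_G}g\le\int_{[\theta<0]}|\theta|\Phi(-x-|\theta|)dG(\theta)\le\varphi(x).$$

The case $c_G\le x\le0$ is symmetric.

(ii) On $[x,y]$ we have $0\le r\le\bar r$. Let $I\subset[x,y]$ be any interval of length $\ell$. By the mean value theorem, its first and last thirds each contain a point where $|g|\le3\bar r/\ell$.

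On $I$, the function $\varphi$ varies by a factor of at most $e$. Since $(g/\varphi)'=q/\varphi$, some point of $I$ has $q\le C\bar r/\ell^2$. Lemma 6.1 and one integration then give, throughout $I$,

$$q\le C(\bar r+\tau)/\ell^2,\qquad |g|\le C(\bar r+\tau)/\ell.$$

For $u\notin[x,y]$, insert these bounds in (6.2) at the endpoint nearest to $u$, and integrate up to $u$. ∎

## References

[1] Agarwal, A., Foster, D. P., Hsu, D., Kakade, S. M. and Rakhlin, A. (2013). Stochastic convex optimization with bandit feedback. *SIAM J. Optim.* **23**, 213–240.

[2] Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *Proc. 22nd Conference on Learning Theory.*

[3] Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Oper. Res.* **60**, 965–980.

[4] Carpentier, A., Rouyer, C., Tsybakov, A. and Akhavan, A. (2026). Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. arXiv:2607.12938.

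[5] Cesa-Bianchi, N., Colomboni, R. and Kasy, M. (2025). Adaptive maximization of social welfare. *Econometrica* **93**.

[6] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

[7] Gupta, S. S. and Li, J. (2001). Monotone empirical Bayes tests based on kernel sequence estimation. Technical Report 01-03, Department of Statistics, Purdue University. A version appeared in *Statist. Sinica* **12** (2002).

[8] Johns, M. V., Jr. and Van Ryzin, J. (1972). Convergence rates for empirical Bayes two-action problems II. Continuous case. *Ann. Math. Statist.* **43**, 934–947.

[9] Keskin, N. B. and Zeevi, A. (2014). Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. *Oper. Res.* **62**, 1142–1167.

[10] Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve: bounds on regret for online posted-price auctions. *Proc. 44th IEEE Symposium on Foundations of Computer Science.*

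[11] Lau, I. and Scarlett, J. (2026). Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796.

[12] Levin, B. Ya. (1980). *Distribution of Zeros of Entire Functions*, revised edition. American Mathematical Society.

[13] Liang, T. (2000). On an empirical Bayes test for a normal mean. *Ann. Statist.* **28**, 648–655.

[14] Pensky, M. (2003). Rates of convergence of empirical Bayes tests for a normal mean. *J. Statist. Plann. Inference* **111**.

[15] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

[16] Qian, L. (2003). On the regularized Whittaker–Kotel'nikov–Shannon sampling formula. *Proc. Amer. Math. Soc.* **131**, 1169–1176.

[17] Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 157–163.

[18] Van Houwelingen, J. C. (1976). Monotone empirical Bayes tests for the continuous one-parameter exponential family. *Ann. Statist.* **4**, 981–989.
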